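\documentclass[11pt,a4paper]{article}
\usepackage[margin=29mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\calE}{\mathcal E}
\newcommand{\calR}{\mathcal R}
\newcommand{\calB}{\mathcal B}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\qS}{\mathsf S}
\newcommand{\qG}{\mathsf G}
\newcommand{\qA}{\mathsf A}
\newcommand{\qR}{\mathsf R}
\newcommand{\qT}{\mathsf T}
\title{Regulation without Audit Commitment:\\Exact Revelation of Hidden Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A regulator who cannot commit to audits will not check a report that she believes. We determine what she can nevertheless learn in every equilibrium of a finite mechanism. There are finitely many states, and several witnesses know which one has occurred. Enforceable payments, which do not enter her objective, may depend on any investigation she chooses to conduct. For audits and Gaussian monitoring the answer is all or nothing. If she strictly prefers to investigate at her prior, a public hearing with one witness per state reveals the state in every equilibrium, and no investigation takes place. Otherwise every finite mechanism has an uninformative equilibrium. For an arbitrary finite menu of investigations, with generic costs and witnesses whose preferences are independent of the state, her best guarantee is the value of an explicit partition. Exact revelation is possible if and only if this partition separates all states, and then two witnesses and one disinterested outsider suffice. In the benchmark network economy of Jaag (2026), with a verifiable monitoring signal, the optimal corrective charge switches discontinuously without any curvature condition. Over an interval of parameters the regulator tolerates excess specialization to keep an unused investigation credible.
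\end{abstract}

\section{Introduction}

Producers usually know more than their regulator about the configuration on which an industry has settled. The regulator can ask them, and she can pay to check the answers. A check is worth its cost only while she is in doubt, however. Successful questioning removes the doubt, and with it the threat that made the answers reliable.

For example, an agency may have to direct a public service to one of two clusters of firms. Both clusters know where the service is needed, and each wants to receive it. The agency can fine a claim that an inspection proves false. Once it is fairly sure of the facts it will not inspect, so a small amount of misreporting appears to be safe.

\citet{jaag2026} studies this situation in a network economy whose aggregate statistics conceal the equilibrium being played. He compares purchased monitoring, certification, and reports backed by committed random audits. He requires reliable implementation, so a truthful equilibrium does not count if an uninformative one exists beside it. He leaves open the design problem in which audit commitments are removed and all indirect mechanisms are admitted.

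We solve that problem for finite mechanisms that end before the regulator acts. The procedure and its payments are enforceable. The regulator places no weight on the payments, and she chooses both her investigation and her policy freely. Witnesses have common knowledge of the state, which takes finitely many values. Any evidence that the regulator does obtain can be used in settling the payments.

There are three results. First, for audits and Gaussian monitoring, commitment can be replaced at no cost exactly when the regulator would strictly prefer to investigate if nobody told her anything. Each state is assigned to a witness, who concedes or denies it. Every equilibrium reveals the state, with no investigation and no payment on the equilibrium path. Second, we treat arbitrary finite menus of investigations, which may be partial and noisy. For generic costs and state-independent witness preferences, the information that can be guaranteed is a partition obtained by iterating the regulator's own demand for evidence. If it separates the states, two witnesses and a disinterested outsider reveal the state exactly, and nothing is hidden from the regulator. Third, we compute optimal regulation in Jaag's benchmark economy. His committed audits call for a higher charge than full information does. Without commitment, a regulator who chooses to be informed sets a weakly lower one.

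The first result rests on adverse selection. When every witness denies, each is paid more the worse the regulator's response would be in his assigned state. The disputes that survive are therefore those she handles badly. She cannot find it optimal to leave such disputes uninvestigated, and so none survives. We first discuss earlier work and describe the environment, and then present the three results in turn. The appendix contains the proofs.

\section{Related Literature}

Costly verification with commitment goes back to \citet{townsend1979}, \citet{border1987}, and \citet{mookherjee1989}. Without commitment, the audit games of \citet{graetz1986} and \citet{khalil1997} feature misreporting and costly audits in equilibrium. Their principals value the transfers, whereas ours, like Jaag's, does not. \citet{rahman2012} and \citet{pollrich2017} show that confidential mediation can motivate a monitor by keeping the monitor uncertain. The approximate part of our Theorem~\ref{thm:closure} uses that idea. Our exact results leave the regulator with no uncertainty on the equilibrium path. \citet{matyskova2023} study persuasion of a receiver who can buy further information, and \citet{strulovici2020} studies when a chain of self-interested investigators can be made to learn anything.

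The closest results on implementation in all equilibria are those of \citet{benporath2012}, \citet{kartik2012}, and \citet{banerjee2024}. The last of these obtains mixed-strategy implementation with two agents and off-path transfers. In these papers the agents present evidence and the designer commits to the outcome. Our witnesses hold no evidence, and the only party who can produce any must want to pay for it. \citet{benporath2019} show, for a class of evidence problems, that the commitment outcome is one equilibrium without commitment. \citet{baliga1997} make the planner a player in a cheap-talk game and refine her off-path beliefs. Our positive results place no restriction on those beliefs. \citet{pei2021} show that, without verification, state-independent preferences rule out even approximate full implementation. We identify when an optional investigation overturns that conclusion.

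Several tools are borrowed. Our identification condition is the convex independence of \citet{cremer1988}. The iterated partition resembles the measurability construction of \citet{abreu1992} and the iteration over explorable actions in \citet{mansour2022}. Questioning two parties separately comes from multi-prover proofs \citep{benor1988}. We use matching-pennies games to fix mixed strategies in the manner of \citet{daskalakis2009}.

\section{Hidden States, Investigations, and Mechanisms}

\subsection{The regulator and the witnesses}

The state $\theta$ lies in a finite set $\Theta$ with $|\Theta|\geq2$ and has a full-support prior $p$. In a network economy, $\theta$ indexes the equilibrium on which producers have coordinated.

The regulator chooses one investigation $e$ from a compact metric space $\calE$. She pays $c(e)$ and observes a signal $y$, which takes values in a Polish space and has law $Q_e^\theta$. The cost is continuous in $e$, and the laws are weakly continuous in $e$. One investigation, called \emph{null}, is free and uninformative, and all others have positive cost. She then chooses a service $t$ from a compact metric space and receives $W(t,\theta)-c(e)$, where $W$ is continuous. We call $(e,y,t)$ the \emph{record}.

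A \emph{plan} $\rho$ consists of an investigation and a rule mapping signals to services. The set $\calR$ of plans is compact metric and contains every constant service with the null investigation. In each state, the law of the record is weakly continuous in the plan. These conditions are automatic when investigations, signals, and services are finite. Write $w(\rho,\theta)$ for the expected payoff from a plan and
\begin{equation}
V(\pi)=\max_{\rho\in\calR}\sum_\theta\pi(\theta)w(\rho,\theta)
\end{equation}
for the value at belief $\pi$. An investigation is \emph{optimal at $\pi$} if some maximizing plan uses it.

Witnesses observe $\theta$. They may also share a finite-valued coordination signal $\omega$, correlated with $\theta$ in any way. Witness $i$ receives $u_i(t,\theta)$ plus his payment, where $u_i$ is continuous. We choose the unit of payments so that $0\leq u_i\leq1$. Motives are \emph{state independent} if each $u_i$ depends on $t$ alone. An \emph{outsider} observes neither $\theta$ nor $\omega$ and cares only about his payment.

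\subsection{Timing and the implementation requirement}

A \emph{mechanism} is a finite extensive game with perfect recall, played by witnesses and possibly outsiders. It may contain lotteries, private messages, and a mediator. When it ends, the regulator observes a \emph{transcript}, which is a function of the terminal history, and chooses a plan. Payments are then made. For each terminal history they are bounded continuous functions of the record. They are financed lump sum and do not enter her objective. The mechanism is \emph{transparent} if she observes every message and every lottery.

Equilibrium means sequential equilibrium, which exists by Lemma~\ref{lem:pool}. The \emph{guarantee} of a mechanism is the infimum of the regulator's equilibrium payoffs. A mechanism \emph{reveals the state exactly} if, in every equilibrium, every transcript of positive probability identifies $\theta$. The regulator then never investigates and obtains the first-best payoff $\sum_\theta p(\theta)\max_tW(t,\theta)$. Our positive results hold for all mixed Bayes--Nash equilibria, which form a larger set.

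\section{Exact Revelation by a Public Hearing}

\subsection{An all-or-nothing result}

Call $e$ \emph{identifying} if no $Q_e^\theta$ is a mixture of the laws $Q_e^{\theta'}$ with $\theta'\ne\theta$. An audit that discloses the state is identifying. So is a Gaussian signal $y=\sqrt\tau\,x_\theta+N(0,I)$ with $\tau>0$ and distinct vectors $x_\theta$, because the expectation of $\exp(-|y-\sqrt\tau x_\theta|^2)$ is strictly largest in state $\theta$.

\begin{theorem}[Revelation without audit commitment]\label{thm:hearing}
Allow arbitrary witness preferences $u_i(t,\theta)\in[0,1]$.
\begin{enumerate}
\item[(a)] Suppose that every investigation optimal at $p$ is identifying and that there are $|\Theta|$ witnesses. Then a transparent mechanism with one simultaneous binary message per witness reveals the state exactly. It makes no payment on the equilibrium path, and its rules do not depend on the functions $u_i$.
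\item[(b)] Suppose that the null investigation is optimal at $p$. Then every mechanism, with any number of participants, has an equilibrium in which the regulator learns nothing.
\end{enumerate}
In particular, if all costly investigations are identifying, exact revelation is possible if and only if the regulator strictly prefers to investigate at her prior.
\end{theorem}

The preference for investigating may be slight, and the preferred signal may be very noisy. The regulator still obtains complete information for free.

\subsection{The hearing and its incentives}

Assign one witness to each state. Witness $\theta$ either \emph{concedes} that the state is $\theta$ or \emph{denies} it. If exactly one witness concedes, nothing is paid. If several concede, each of them is fined $2$. If all deny, there is a \emph{dispute}, and witness $\theta$ receives
\begin{equation}
L\Bigl[\,M+\bigl\{w(\rho^*,\theta)-W(t,\theta)+c(e)\bigr\}-2Mz_\theta(e,y)\Bigr].
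\label{eq:pay}
\end{equation}
Here $\rho^*$ is a fixed plan that is optimal at $p$, and $L$ and $M$ are constants. The statistic $z_\theta$, constructed in Appendix~\ref{app:hearing}, measures evidence that the denied state is the true one. The symbol $\theta$ in \eqref{eq:pay} is the witness's assigned state, so the payment can be computed from the record.

The first term makes denial pay unless it is refuted. No witness therefore concedes a false state. The last term makes a false denial unprofitable if the regulator investigates as she would at her prior. Those two terms alone could leave her with a selection of disputes that she is just indifferent about investigating.

The term in braces excludes this outcome. It is the shortfall of her response relative to $\rho^*$ in the witness's state. Disputes arise in the states where that shortfall is largest. Her response thus compares with $\rho^*$ at least as badly on the disputes as it does under the prior, up to an error of order $1/L$. A best response to the disputes must then be nearly optimal at the prior, and such a response deters every dispute.

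\subsection{Arbitrary networks}\label{sec:networks}

Suppose that producers on any network coordinate on one of finitely many configurations $x_\theta\in\R^n$, with covariance matrix $\Sigma$ under $p$. Let $W=\beta x_\theta\cdot t-\chi|t|^2/2$ and $B=\beta^2/(2\chi)$. The regulator can audit at cost $c_A>0$ or buy the Gaussian signal above at cost $c_1\tau+c_2\tau^2/2$, with $c_1,c_2>0$. Optimal precision is bounded, so we may take $\calR$ to consist of the audit plan and the Bayes rules indexed by a belief and a bounded precision.

An audit has gross value $B\tr\Sigma$. The best linear estimator shows that monitoring has gross value at least $B\tau\tr[\Sigma^2(I+\tau\Sigma)^{-1}]$. The hearing therefore reveals the configuration whenever
\begin{equation}
B\tr\Sigma>c_A\qquad\text{or}\qquad B\tr(\Sigma^2)>c_1.
\end{equation}

\section{General Investigations and Two Witnesses}

Theorem~\ref{thm:hearing} requires many witnesses when there are many states. It also requires the investigation chosen at the prior to bear on the whole state. We now remove both requirements for finite $\calE$.

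\subsection{The credible partition}

For a partition $\Pi$ of $\Theta$, let $\calB(\Pi)$ be the set of beliefs $\pi$ for which $\pi(\theta)/p(\theta)$ is constant on each cell. These are the beliefs that partial information about the cell can induce. An investigation is \emph{$\Pi$-credible} if it is the unique optimal investigation at some belief in $\calB(\Pi)$.

Start from $\Pi_0=\{\Theta\}$. Two states share a cell of $\Pi_{j+1}$ if they share a cell of $\Pi_j$ and have the same signal law under every $\Pi_j$-credible investigation. The sequence stops changing after at most $|\Theta|-1$ steps. We call its limit $\Pi^*$ the \emph{credible partition} and put
\begin{equation}
V^*=\sum_{C\in\Pi^*}p(C)\,V\bigl(p(\cdot\mid C)\bigr).
\end{equation}
This is the payoff of a regulator who is told the cell for free.

Costs are \emph{generic} if, for every $\Pi$, the beliefs with a unique optimal investigation are dense in $\calB(\Pi)$. Appendix~\ref{app:pool} shows that this excludes only countably many hyperplanes of cost vectors.

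\begin{theorem}[What an uncommitted regulator can learn]\label{thm:closure}
Let $\calE$ be finite.
\begin{enumerate}
\item[(a)] If $\Pi^*$ separates all states, then a transparent one-round mechanism with two witnesses and one outsider reveals the state exactly, for all preferences $u_i(t,\theta)\in[0,1]$.
\item[(b)] For any $\Pi^*$ and all such preferences, transparent one-round mechanisms with two witnesses guarantee any payoff below $V^*$.
\item[(c)] If costs are generic and motives are state independent, then every mechanism has an equilibrium in which the law of the transcript depends only on the cell of $\Pi^*$. Its guarantee is at most $V^*$.
\end{enumerate}
Under the assumptions of (c), the supremum of guarantees over all mechanisms is therefore $V^*$, and exact revelation is possible if and only if $\Pi^*$ separates all states.
\end{theorem}

Under those assumptions, further witnesses, further rounds, and a confidential mediator add nothing to the supremum.

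\paragraph{An example.}
The state consists of two independent bits. The first equals one with probability $\pi_1\leq1/2$, and the second is fair. The regulator guesses both, losing $1$ for an error on the first and $0.2$ for an error on the second. A test costs $0.05$ and discloses the first bit with probability $1/2$. A full audit costs $0.3$. Her expected losses from doing nothing, testing, and auditing are
\[
\pi_1+0.1,\qquad \pi_1/2+0.15,\qquad 0.3.
\]
At the prior $\pi_1=0.2$ she tests, so $\Pi_1$ discloses the first bit. The belief $\pi_1=1/2$ lies in $\calB(\Pi_1)$, and there she audits. Both bits can thus be revealed exactly. Yet she would not investigate the second bit either at her prior or after learning the first. At the prior $\pi_1=0.05$ she does nothing, and no information can be guaranteed.

\subsection{How the mechanism works}

The state is encoded as a sequence of bits, in the order in which the iteration discovers them. Each witness is asked one random question and does not know which question the other receives. Witness 1 normally includes the whole state in his answer. One question for each bit allows him to withhold the state and raise an alarm.

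Side bets force witness 2, when asked for testimony, to randomize with prescribed probabilities. These depend on the earlier bits. If alarms are equally likely in all states, the testimony leads the regulator to a belief at which she wants to check the current bit. An alarm is profitable if that bit is being misreported or if she would fail to check it. Her evidence changes the odds in the side bets, and those odds correct the reports.

Finally, the outsider is paid for finding a state in which alarms are unusually rare, and his choice subsidizes alarms there. Any alarms are then almost representative of the prior. They are investigated and hence unprofitable in the state where they are most frequent. No alarm occurs in equilibrium.

\section{Optimal Regulation without Audit Commitment}

\subsection{The network economy}

In \citet{jaag2026}, two populations specialize with half-difference $S\sqrt a$, where the sign $S$ is fair and hidden from the regulator. The amplitude $a$ is verifiable. In the benchmark without anticipation, a charge $r\in[0,E]$ induces $a=E-r$, where $E$ is the unregulated amplitude. Welfare before the targeted service is
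\begin{equation}
\phi(a)=\phi(0)+\vartheta a-\tfrac D2a^2,\qquad D>0.
\end{equation}
In Jaag's notation $\vartheta=K(q)-\eta$, which falls one for one with the uninsured household risk $\eta$. The service yields $\beta S\sqrt a\,t-\chi t^2/2$, so full information adds $Ba$. The spokespersons of the two populations receive $\nu t$ and $-\nu t$, and they serve as our witnesses.

The investigations are those of Section~\ref{sec:networks}, with $c_A$ the cheapest way to verify the sign. We assume that a purchased Gaussian signal can be entered in the record, which Jaag does not require. Define the \emph{credibility threshold} and a critical value of $\vartheta$ by
\begin{equation}
\bar a=\min\Bigl\{\sqrt{c_1/B},\ c_A/B\Bigr\},\qquad
\vartheta^*=
\begin{cases}
D\bar a/2-B,& B\geq D\bar a/2,\\
D\bar a-\sqrt{2BD\bar a},& B<D\bar a/2.
\end{cases}
\end{equation}
Let $a_C$ maximize full-information welfare $\phi(a)+Ba$ on $[0,E]$.

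\begin{theorem}[Credibility and the corrective charge]\label{thm:regulation}
In this benchmark, suppose $\bar a<E$. The highest welfare that a mechanism guarantees at amplitude $a$ is
\begin{equation}
\phi(a)+Ba\,\one\{a>\bar a\}.
\label{eq:guarantee}
\end{equation}
It is attained under any cap on payments that exceeds $\nu\beta\sqrt a/\chi$. Moreover, $\vartheta^*<D\bar a-B$, and optimal regulation has three regimes.
\begin{enumerate}
\item[(i)] If $\vartheta<\vartheta^*$, the regulator chooses $a=\max\{\vartheta,0\}/D$ and remains uninformed.
\item[(ii)] If $\vartheta^*<\vartheta\leq D\bar a-B$, the supremum of welfare is approached only as $a\downarrow\bar a$, with exact revelation. For $\vartheta<D\bar a-B$, the limiting charge $E-\bar a$ is strictly below the full-information charge $E-a_C$.
\item[(iii)] If $\vartheta>D\bar a-B$, she chooses $a_C$ and attains the full-information optimum.
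\end{enumerate}
At $\vartheta^*$ the charge jumps by $\min\{\bar a,\sqrt{2B\bar a/D}\}$.
\end{theorem}

In regime (iii), the hearing strictly improves on all three institutions in Jaag's menu, provided their costs are positive. In regime (ii), the regulator permits more specialization than she would with free information, because a smaller stake would remove her willingness to investigate. The discontinuity requires no restriction on the curvature of monitoring costs.

\subsection{Forward-looking producers}

The same threshold applies at every strength $\mu\geq0$ of anticipation. With cross-population weight $q$, Jaag's equilibrium condition reads $a=E-r+(\mu/q)f$, where $f\in[0,1]$ is the expected square of the regulator's posterior mean of $S$. Draw the spokespersons from the continuum after production, and adapt the hearing to the verified amplitude.

If $E-r>\bar a$, then $a>\bar a$ in every equilibrium with a fair sign. Theorem~\ref{thm:hearing}(a) gives $f=1$ and $a=E-r+\mu/q$. If $0<E-r\leq\bar a$, Theorem~\ref{thm:hearing}(b) sustains $f=0$ and $a=E-r$ under every mechanism.

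\section{Policy Implications and Model Scope}

An investigative capacity can be valuable even if it is never used. A small cost reduction that makes investigation worthwhile at the prior can move the regulator from no guaranteed information to complete information. Further reductions then have no value. The absence of audits is thus consistent with both the best and the worst outcome.

The results remove commitment to investigations and to policy. They retain commitment to the procedure and its payments, and the regulator cannot reopen a hearing that has ended. The record must be verifiable and the prior known. Witnesses must participate, are risk neutral in money, share their knowledge of the state, and cannot sign side contracts. Payments may be large when their preferences are unknown, and the mechanism of Theorem~\ref{thm:closure} makes payments on the equilibrium path.

The impossibility statements concern finite mechanisms that precede the investigation. Theorem~\ref{thm:closure}(c) does not cover state-dependent motives. When $\Pi^*$ does not separate all states, we do not claim that the supremum $V^*$ is attained.

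\section{Conclusion}

A regulator can dispense with audit commitments if she would want to investigate in the absence of reports and her investigations are identifying. Suitable payments then make every equilibrium fully revealing at no resource cost. For generic finite menus and state-independent motives, the credible partition describes all that she can guarantee. Corrective regulation changes the stakes of her later decision, so it also determines whether this information is available.

\appendix

\section{Existence, Pooling, and Generic Costs}\label{app:pool}

\begin{lemma}\label{lem:pool}
Let $\Pi$ be a partition and $\calR'\subseteq\calR$ a closed set such that
\begin{enumerate}
\item[(i)] every belief in $\calB(\Pi)$ has an optimal plan in $\calR'$;
\item[(ii)] under each plan in $\calR'$, the law of the record is constant on cells;
\item[(iii)] each witness's expected utility difference between any two plans in $\calR'$ is constant on cells.
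\end{enumerate}
Then every mechanism has a sequential equilibrium in which witnesses' behavior depends on $(\theta,\omega)$ only through the cell. In particular, taking singleton cells and $\calR'=\calR$, every mechanism has an equilibrium.
\end{lemma}

\begin{proof}
Consider the auxiliary game in which witnesses observe only the cell and the regulator chooses from $\calR'$. For large $n$, require every move of a witness or outsider to have probability at least $1/n$. Treat each information set as a separate player. Mixed strategy sets are compact and convex, and payoffs are continuous and affine in a player's own strategy. An equilibrium therefore exists by the fixed-point theorem of \citet{glicksberg1952}. Along a subsequence, strategies and beliefs converge. The limit is consistent, and by continuity it is sequentially rational in the auxiliary game.

Use these strategies and trembles in the original game. The regulator's beliefs lie in the closed set $\calB(\Pi)$, so by (i) her restriction does not bind. By (ii) and (iii), a witness's payoffs in two states of one cell differ by a constant that his moves do not affect. The other players ignore $\omega$ and the state within the cell. His behavior thus remains optimal at every information set. Outsiders' incentives are unchanged.
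\end{proof}

\paragraph{Theorem~\ref{thm:hearing}(b).}
Apply the lemma to $\Pi=\{\Theta\}$, with $\calR'$ consisting of one plan that is optimal at $p$ and uses the null investigation.\qed

\paragraph{Theorem~\ref{thm:closure}(c).}
Let $\calR'$ be the set of plans with a $\Pi^*$-credible investigation. It is closed because $\calE$ is finite. By genericity and continuity, it contains an optimal plan at every belief in $\calB(\Pi^*)$. The iteration stops at $\Pi^*$, so these investigations have signal laws that are constant on cells. This gives (ii), and state independence then gives (iii). In the resulting equilibrium the transcript is a garbling of the cell. Convexity of $V$ bounds the regulator's payoff by $V^*$.\qed

\paragraph{Generic costs.}
Let $v_e(\pi)$ be the best expected payoff with investigation $e$, gross of its cost. This function is continuous. If genericity fails, finitely many closed sets of the form $\{v_e-v_{e'}=c(e)-c(e')\}$ cover a nonempty open subset of some $\calB(\Pi)$. One of them therefore has an interior point in $\calB(\Pi)$. The function $v_e-v_{e'}$ can be constant on an open set at only countably many values. Hence the cost vector lies in one of countably many hyperplanes.

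\section{Proof of Theorem~\ref{thm:hearing}(a)}\label{app:hearing}

\paragraph{The evidence statistics.}
Let $\calE^*$ be the compact set of investigations optimal at $p$. We construct bounded continuous functions $z_\theta(e,y)$ and a continuous function $h:\calE\to[0,1]$, equal to one on a neighborhood of $\calE^*$, such that
\begin{equation}
\int z_\theta(e,y)\,dQ_e^\theta=h(e),\qquad
\int z_\theta(e,y)\,dQ_e^{\theta'}\leq0\quad(\theta'\ne\theta).
\label{eq:tests}
\end{equation}
Fix $e_0\in\calE^*$. Since $e_0$ is identifying, separation in the weak topology gives, for each $\theta$, a bounded continuous $f_\theta$ with positive expectation under $Q_{e_0}^\theta$ and negative expectation in every other state. These signs persist on an open neighborhood of $e_0$. Cover $\calE^*$ by finitely many such neighborhoods $U_j$, with functions $f_\theta^j$. Choose continuous $h_j\geq0$, compactly supported in $U_j$, whose sum $h$ is at most one and equals one near $\calE^*$. Then \eqref{eq:tests} holds for
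\[
z_\theta(e,y)=\sum_{j:\,e\in U_j}h_j(e)\,\frac{f_\theta^j(y)}{\int f_\theta^j\,dQ_e^\theta}.
\]

\paragraph{The constants.}
By compactness, there is $\gamma>0$ such that every plan with $h(e)<1$ yields at most $V(p)-\gamma$ at the prior. Set
\[
M=1+\max_{e,t,\theta}\bigl|w(\rho^*,\theta)-W(t,\theta)+c(e)\bigr|,\qquad L>1+4M/\gamma.
\]

\paragraph{No false concessions.}
Fix a Bayes--Nash equilibrium, and consider witness $\theta$ in a state $\theta'\ne\theta$. If another witness concedes, denial avoids a fine of $2$. If all others deny, denial yields an expected payment of at least $L>1$ by \eqref{eq:tests}, whatever the regulator does, while concession yields zero. His message changes $u_i$ by at most one. He therefore denies. It follows that a concession identifies the state.

\paragraph{No disputes.}
Let $\sigma$ be the regulator's mixed plan after a dispute. Put
\[
\alpha=\E_\sigma[h(e)],\qquad \Delta(\theta)=w(\rho^*,\theta)-w(\sigma,\theta).
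\]
In state $\theta$ all other witnesses deny. The gain to witness $\theta$ from denying is thus $LG(\theta)$, where
\begin{equation}
G(\theta)=M(1-2\alpha)+\Delta(\theta)+\delta(\theta)/L,\qquad|\delta(\theta)|\leq1.
\label{eq:gain}
\end{equation}
Let $x(\theta)$ be the probability that he denies in state $\theta$. It equals one if $G(\theta)>0$ and zero if $G(\theta)<0$.

Suppose that disputes have probability $\E_p[x]>0$. The belief after a dispute is $\pi=px/\E_p[x]$, and
\[
\E_\pi[G]=\frac{\E_p[\max\{G,0\}]}{\E_p[x]}\geq\E_p[G].
\]
The first term of \eqref{eq:gain} is common to all states, so $\E_p[\Delta]\leq\E_\pi[\Delta]+2/L$. Since $\sigma$ is optimal at $\pi$, we have $\E_\pi[\Delta]\leq0$. Hence $\sigma$ loses at most $2/L$ at the prior. It therefore puts probability at most $2/(L\gamma)$ on plans with $h(e)<1$, and $\alpha\geq1-2/(L\gamma)$. In every state,
\[
G(\theta)\leq-M+\frac{4M}{L\gamma}+(M-1)+\frac1L<0.
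\]
Thus $x\equiv0$, a contradiction. In every equilibrium, witness $\theta$ alone concedes in state $\theta$, and nothing is paid.\qed

\section{Proof of Theorem~\ref{thm:closure}(a) and (b)}

\paragraph{Encoding the state.}
Consider a round $j$ of the iteration, a $\Pi_j$-credible investigation $e$, and two states whose signal laws under $e$ differ. Some bounded continuous function of $y$ has different expectations in those states. After subtracting a constant and rescaling, we may assume that its absolute value is at most one, that its expectation is nonzero in every state, and that its expectations in the two states have opposite signs.

List these pairs of investigations and functions as $(e_k,\psi_k)$, $k=1,\dots,N$, in the order of the rounds. Put
\[
\xi_k(\theta)=\int\psi_k\,dQ_{e_k}^\theta,\qquad b_k(\theta)=\operatorname{sign}\xi_k(\theta),\qquad
\gamma=\min_{k,\theta}|\xi_k(\theta)|\in(0,1].
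\]
The bits from rounds before $j$ generate $\Pi_j$, and $b=(b_1,\dots,b_N)$ generates $\Pi^*$. If $N=0$, part (b) is trivial and the hypothesis of (a) fails, so assume $N\geq1$.

If bit $k$ belongs to round $j$, then $e_k$ is uniquely optimal at some $\pi_k\in\calB(\Pi_j)$. Since $\calE$ is finite, it is uniquely optimal on a neighborhood of $\pi_k$, and we may take $\pi_k$ to have full support. Choose $\ell_k(\theta)\in(0,1/4]$ proportional to $\pi_k(\theta)/p(\theta)$. This is a function of $b_1,\dots,b_{k-1}$. Extend it to all strings of $k-1$ signs without enlarging its range.

Choose $\varepsilon>0$ so small that $\ell_k\geq2\varepsilon$ for all $k$ and the following holds.
\begin{itemize}
\item[(N)] For each $k$, the investigation $e_k$ is uniquely optimal at every belief proportional to $p(\theta)h(\theta)[\ell_k(\theta)+\delta(\theta)]$ with $1\leq h\leq1+\varepsilon$ and $|\delta|\leq2\varepsilon$.
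\end{itemize}
For $v\in\{\pm1\}^k$, define a distribution on $\{+1,-1,0\}$ by
\begin{equation}
P_k(\pm1\mid v)=\ell_k(v_1,\dots,v_{k-1})\pm\varepsilon v_k,\qquad
P_k(0\mid v)=1-2\ell_k(v_1,\dots,v_{k-1}).
\label{eq:target}
\end{equation}
Each of these probabilities is at least $\varepsilon$. Finally set
\[
H=72/\gamma,\qquad J=8/\gamma,\qquad L=8/(\varepsilon\gamma).
\]

\paragraph{Questions.}
Each witness privately receives one question. The two questions are drawn independently and uniformly. For each $k$, witness 1 has three possible questions:
\begin{itemize}
\item $\qS_k$ asks for a sign $s\in\{\pm1\}$ and a \emph{report} in $\{\pm1\}^N$;
\item $\qG_k$ asks for a guess $g\in\{+1,-1,0\}$ and a report;
\item $\qA_k$ asks him either to give a report or to raise an \emph{alarm}.
\end{itemize}
For each $k$, witness 2 has two possible questions:
\begin{itemize}
\item $\qR_k$ asks for a string $v\in\{\pm1\}^k$;
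\item $\qT_k$ asks for testimony $m\in\{+1,-1,0\}$.
\end{itemize}
At the same time the outsider, who sees no question, either abstains or names a triple $(k,\theta,\theta')$ with $\theta\ne\theta'$. The regulator sees both questions and all three answers.

\paragraph{Payments.}
Write $\tilde\psi_k=\psi_k(y)\one\{e=e_k\}$. The basic payments are as follows, with zero for unlisted pairs.
\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Questions & Witness 1 & Witness 2\\
\hline
$(\qS_j,\qR_k)$, $j\leq k$ & $Lsv_k\one\{j=k\}$ & $sv_j$\\
$(\qG_k,\qR_k)$ & $-LP_k(g\mid v)$ & $\frac H4gv_k$\\
$(\qG_k,\qT_k)$ & $L\one\{g=m\}$ & $-H\one\{g=m\}$\\
$(\qA_k,\qT_k)$, alarm & $J\bigl[\frac\gamma2-\frac{m\tilde\psi_k}{2\varepsilon}+\frac3\varepsilon\one\{m\ne0,\,e\ne e_k\}\bigr]$ & $\frac H6m\tilde\psi_k$\\
\hline
\end{tabular}
\end{center}
Two further rules apply when witness 2 answers $\qR_N$ with a string $v$. First, witness 1 is fined $2$ if he gives a report different from $v$. Second, suppose that witness 1 raises an alarm at $\qA_k$ and the outsider has named $(k,\theta,\theta')$. Then witness 1 receives the subsidy $2JN|\Theta|^2\one\{v=b(\theta)\}$, and the outsider receives
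\begin{equation}
\frac{\one\{v=b(\theta')\}}{p(\theta')}-(1+\varepsilon)\frac{\one\{v=b(\theta)\}}{p(\theta)}.
\label{eq:outsider}
\end{equation}
The outsider receives nothing in all other cases.

Every amount listed for a witness is divided by the probability of the other witness's question. His expected payment from an answer is then the sum of the expected listed amounts over the other's questions. A change of answer moves his expected $u_i$ by at most one. He therefore never uses an answer whose expected payment falls short of another's by more than one.

\paragraph{Notation.}
Fix a Bayes--Nash equilibrium and an index $k$. Let $\alpha_\pm$ be the probability that the regulator chooses $e_k$ after the questions $(\qA_k,\qT_k)$, an alarm, and testimony $\pm1$, averaged over the outsider's answer. These two numbers do not depend on $(\theta,\omega)$.

Conditional on $(\theta,\omega)$, the three answers are independent. Given $(\theta,\omega)$, let
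\begin{itemize}
\item $x$ be the probability of an alarm at $\qA_k$;
\item $\lambda$ and $\sigma$ be the laws of the guess at $\qG_k$ and the testimony at $\qT_k$;
\item $\bar s$, $\bar g$, and $\bar v$ be the means of $s$ at $\qS_k$, of $g$ at $\qG_k$, and of $v_k$ at $\qR_k$;
\item $\bar P$ be the mean of $P_k(\cdot\mid v)$ at $\qR_k$.
\end{itemize}
Abbreviate $\xi=\xi_k(\theta)$.

\paragraph{Step 1: the side bets.}
A guess $g$ earns $L[\sigma(g)-\bar P(g)]$. Testimony $m$ earns $-H\lambda(m)+\frac H6xm\alpha_m\xi$, where the last term is zero for $m=0$.

We claim that $\lambda$ has full support. Otherwise $\lambda(m_0)=0$ and $\lambda(m_1)\geq1/2$ for some $m_0,m_1$. Testimony $m_0$ then earns at least $H/2-H/3>1$ more than $m_1$, so $\sigma(m_1)=0$. The guess $m_1$ consequently earns at most $-L\varepsilon<-1$. Some guess earns at least zero, which contradicts $\lambda(m_1)>0$.

The three numbers $L[\sigma(g)-\bar P(g)]$ thus differ by at most one, and they sum to zero. Hence
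\begin{equation}
|\sigma(m)-\bar P(m)|\leq1/L=\varepsilon\gamma/8,\qquad \sigma(m)\geq\varepsilon/2\quad\text{for all }m.
\label{eq:pinned}
\end{equation}
Both nonzero testimonies are used. Comparing their payments gives
\begin{equation}
\Bigl|\bar g-\tfrac16x(\alpha_++\alpha_-)\xi\Bigr|\leq1/H.
\label{eq:meter}
\end{equation}

\paragraph{Step 2: incentives to state a bit.}
At $\qR_k$, the last coordinate earns $v_k(\bar s+H\bar g/4)$. By \eqref{eq:meter}, the true bit $b_k$ earns more than the false one by at least
\[
2\bigl[b_k\bar s+3x(\alpha_++\alpha_-)-\tfrac14\bigr].
\]
This exceeds one, and so $v_k=b_k$ with certainty, if
\begin{equation}
\bar s=b_k,\qquad\text{or}\qquad x=1\ \text{ and }\ \alpha_++\alpha_-\geq1.
\label{eq:truth}
\end{equation}
At $\qS_k$, the sign earns $Ls\bar v$. Since $L\gamma/2>1$,
\begin{equation}
b_k\bar v\geq\gamma/4\quad\Longrightarrow\quad\bar s=b_k.
\label{eq:sign}
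\end{equation}
If $\bar s=b_k$, coordinate $k$ is also truthful at every $\qR_{k'}$ with $k'>k$, because the truth earns $2$ more.

\paragraph{Step 3: incentives to raise an alarm.}
Let $\Lambda=\sigma(+1)(1-\alpha_+)+\sigma(-1)(1-\alpha_-)$. The expected basic payment for an alarm is
\[
J\Bigl[\frac\gamma2-\frac{\sigma(+1)\alpha_+-\sigma(-1)\alpha_-}{2\varepsilon}\,\xi+\frac{3\Lambda}\varepsilon\Bigr].
\]
By \eqref{eq:target} and \eqref{eq:pinned}, the fraction multiplying $\xi$ differs from $\bar v$ by at most $\gamma/8+\Lambda/(2\varepsilon)$. The effect through $u_1$ is at most $1=J\gamma/8$, and the fine falls only on reports. The gain $\Gamma$ from an alarm over the best report, excluding the nonnegative subsidy, therefore satisfies
\begin{equation}
\Gamma\geq J\bigl[\gamma/4-\bar v\xi+2\Lambda/\varepsilon\bigr]>-J.
\label{eq:lower}
\end{equation}
If $\Lambda=0$, $\bar v=b_k$, and some report incurs no fine, the same estimates give
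\begin{equation}
\Gamma\leq J\bigl[\gamma/2-\gamma+\gamma/4\bigr]<0.
\label{eq:upper}
\end{equation}

\paragraph{Step 4: all bits are truthful.}
We argue by induction on $k$. Suppose that the first $k-1$ coordinates at $\qR_k$ are truthful for every $(\theta,\omega)$. Then \eqref{eq:target} and \eqref{eq:pinned} give
\begin{equation}
|\sigma(\pm1)-\ell_k(\theta)|\leq2\varepsilon.
\label{eq:close}
\end{equation}

We first show that $\alpha_++\alpha_-\geq1$. If not, \eqref{eq:pinned} gives $\Lambda>\varepsilon/2$, and \eqref{eq:lower} gives $x=1$ for every $(\theta,\omega)$. An alarm with testimony $\pm1$ then has positive probability. The outsider's answer carries no information, so by \eqref{eq:close} the resulting belief has the form in (N). Hence $\alpha_+=\alpha_-=1$, a contradiction.

Now fix $(\theta,\omega)$. If $x=1$, then $\bar v=b_k$ by \eqref{eq:truth}. If $x<1$, then \eqref{eq:lower} requires $\bar v\xi\geq\gamma/4$, and so $b_k\bar v\geq\gamma/4$. In both cases \eqref{eq:sign} gives $\bar s=b_k$. By Step 2, coordinate $k$ is truthful at every $\qR_{k'}$ with $k'\geq k$. This completes the induction.

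In particular, the answer to $\qR_N$ is $b(\theta)$. Because of the fine, every report given by witness 1 equals $b(\theta)$.

\paragraph{Step 5: no alarm is raised.}
Assume now that $\Pi^*$ separates all states, so that $b$ is injective. Let $X_k(\theta)$ be the probability of an alarm at $\qA_k$ in state $\theta$, averaged over $\omega$. By \eqref{eq:outsider}, the outsider's payoff from $(k,\theta,\theta')$ is a fixed positive multiple of
\begin{equation}
X_k(\theta')-(1+\varepsilon)X_k(\theta).
\label{eq:auction}
\end{equation}

Suppose that this is positive for some triple. The outsider then names only triples for which it is positive, and each of them has $X_k(\theta)<1$. He names one of them with probability at least $1/(N|\Theta|^2)$. In that triple's state $\theta$, the expected subsidy for an alarm at $\qA_k$ is at least $2J$. By \eqref{eq:lower}, $X_k(\theta)=1$, a contradiction. Therefore
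\[
\max_\theta X_k(\theta)\leq(1+\varepsilon)\min_\theta X_k(\theta)\qquad\text{for every }k.
\]

Suppose that for some $k$ the maximum is positive and is attained at $\theta^*$. The belief after an alarm with testimony $\pm1$ is proportional to $p(\theta)\,\E[x\,\sigma(\pm1)\mid\theta]$. By \eqref{eq:close}, it has the form in (N) with $h=X_k/\min_\theta X_k$. Thus $\alpha_+=\alpha_-=1$ and $\Lambda=0$. Expression \eqref{eq:auction} is negative for every triple $(k,\theta^*,\theta')$, so no such triple is named. An alarm at $\qA_k$ is therefore unsubsidized in state $\theta^*$. By \eqref{eq:upper}, $X_k(\theta^*)=0$, a contradiction.

Witness 1 thus always gives a report, and it identifies the state. This proves (a).

\paragraph{Part (b).}
Remove the outsider and make the alarm the only answer to each $\qA_k$. Draw $\qR_N$ with probability $1-\zeta$, and each other question of witness 2 with positive probability. As before, divide payments by the probability of the other witness's question. Steps 1 and 2 hold with $x=1$. In the induction of Step 4, condition (N) and \eqref{eq:close} now give $\alpha_\pm=1$ directly. Then \eqref{eq:truth} and \eqref{eq:sign} make every bit truthful.

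With probability $1-\zeta$, independently of the state, the regulator learns the cell of $\Pi^*$. She may ignore everything else, so her payoff is at least $(1-\zeta)V^*+\zeta V(p)$. Letting $\zeta\downarrow0$ proves (b).\qed

\section{Proof of Theorem~\ref{thm:regulation}}

\paragraph{The guarantee at a given amplitude.}
At the prior, an audit has net value $Ba-c_A$. \citet{jaag2026} shows that Gaussian monitoring has gross value $Baf(a\tau)$, where $f(0)=0$, $f(v)\leq v$, and $f'(0)=1$. Some precision thus has positive net value if and only if $Ba^2>c_1$. The null investigation is therefore optimal exactly when $a\leq\bar a$. Theorem~\ref{thm:hearing} gives \eqref{eq:guarantee} for $a>0$, and the case $a=0$ is immediate.

To meet the cap, first pay the spokespersons $-\nu t$ and $\nu t$, which cancels their stakes in the service. These payments are at most $\nu\beta\sqrt a/\chi$ in absolute value. Then add the bounded payments of the hearing, multiplied by a small positive constant. The resulting incentives are those of Theorem~\ref{thm:hearing}(a) with $u_i=0$.

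\paragraph{The choice of amplitude.}
If $\vartheta>D\bar a-B$, then $a_C>\bar a$. The unique maximizer of $\phi(a)+Ba$ then also maximizes \eqref{eq:guarantee}, which proves (iii).

Let $\vartheta\leq D\bar a-B$. Then $\phi(a)+Ba$ is strictly decreasing on $(\bar a,E]$, and $\phi$ is maximized on $[0,\bar a]$ at $\vartheta_+/D<\bar a$, where $\vartheta_+=\max\{\vartheta,0\}$. The informed supremum exceeds the uninformed maximum by
\[
(\vartheta+B)\bar a-\frac D2\bar a^2-\frac{\vartheta_+^2}{2D}.
\]
This expression has derivative $\bar a-\vartheta_+/D>0$ in $\vartheta$. It equals $\bar a(\vartheta+B-D\bar a/2)$ for $\vartheta\leq0$, and $B\bar a-(D\bar a-\vartheta)^2/(2D)$ for $\vartheta\geq0$. It therefore vanishes at $\vartheta^*$.

The inequality $\vartheta^*<D\bar a-B$ is immediate when $B\geq D\bar a/2$. Otherwise it follows from $\sqrt{2BD\bar a}>B$. This proves (i) and the first claim of (ii). For $\vartheta<D\bar a-B$ we have $a_C<\bar a$, which gives the comparison of charges. The jump equals $\bar a-\vartheta^*_+/D=\min\{\bar a,\sqrt{2B\bar a/D}\}$.\qed

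\end{document}
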